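# Greedy primal-dual algorithm with one-bit virtual queues

Claude

*Autonomous unpublished manuscript*

**Abstract** Stolyar (Queueing Systems 54 (2006) 203–220) extended the greedy primal-dual (GPD) algorithm to convex constraints on average rates. Each constraint has a virtual queue, fed by the constraint value plus a gradient correction. We ask how much of this input the queue needs. The utility and constraints are assumed continuously differentiable, and the constraints strictly feasible.

We show that the correction can be dropped. Let the queue be fed by a function of the constraint value, continuous except for a possible jump at zero. The algorithm is then asymptotically optimal for all such problems if and only if the function preserves sign. In particular, an up/down counter suffices. With counters, the error of the fluid limit is $O(e^{-\lambda t})$ for every $\lambda<1/2$, whatever the problem, and $1/2$ is sharp. Under the original rule the error can decay polynomially. The new rules also tolerate periodic sampling of the network state, under which the original rule can violate a constraint permanently.

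**Keywords** Queueing networks · Greedy primal-dual algorithm · Virtual queues · Non-linear constraints · One-bit feedback · Fluid limits

**AMS Subject Classifications:** 90B15 · 90C25 · 60K25

## 1 Introduction

This paper continues the study of the GPD algorithm, which Stolyar introduced in [13] and extended to non-linear constraints in [14]. The algorithm controls a network whose average commodity rates should solve

$$\max_{v\in V}H(v)\quad\text{subject to}\quad G_j(v)\le 0,\quad j=1,\dots,J. \tag{1}$$

Here $H$ is concave, the $G_j$ are convex, and the rate region $V$ is unknown to the controller.

The algorithm keeps an exponential average $X$ of the commodity amounts, with a small parameter $\beta$, and virtual queues $Q_j$. In each slot it picks the available commodity vector $b$ that maximizes $[\nabla H(X)-\sum_j\beta Q_j\nabla G_j(X)]\cdot b$. The central innovation of [14] is the update

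$$Q_j\leftarrow\big[Q_j+G_j(X)+\nabla G_j(X)\cdot(b-X)\big]^+, \tag{2}$$

which we call the *tangent rule*.

There is good reason to expect that the last term in (2) is essential. In the fluid limit, away from zero, it makes the queue equal to $\int G_j(x)\,dt+G_j(x)$ plus a constant, so it acts as the penalty term of an augmented Lagrangian. Without such a term, the Arrow-Hurwicz-Uzawa dynamics [1] can cycle even on a linear program. Related Frank-Wolfe methods also use augmentation [6, 15].

We keep the scheduling decision, including its use of gradients, and replace (2) by a *value rule*

$$Q_j\leftarrow\big[Q_j+f_j(G_j(X))\big]^+, \tag{3}$$

possibly with a cap on $\beta Q_j$ that exceeds the optimal multipliers. Which functions $f_j$ work? For continuously differentiable data and strictly feasible constraints, our results are as follows.

- Among functions continuous except for a possible jump at zero, exactly the sign-preserving ones work for all problems (Theorems 1 and 3, Proposition 2). The $f_j$ need not be monotone or small, and $H$ need not be strictly concave.
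- If every $f_j$ jumps from a negative to a positive value at zero, as for an up/down counter, the fluid limit converges with every exponent below $1/2$. This constant is sharp and does not depend on the problem. The tangent rule admits no general exponential bound (Theorem 2).
- Value rules may use information that is $o(1/\beta)$ slots old (Section 7). By contrast, the periodic signaling scheme sketched in [14], read literally, can fail when messages are sent every second slot (Proposition 1).

As in [14], optimality is understood in the limit $\beta\downarrow0$. We do not bound the error at a fixed $\beta$.

For linear constraints and the original queue update, Wei and Neely [16] give finite-time bounds on time averages. For minimum rate guarantees, Kumar and Sundaresan [8] drive the multipliers by averaged rates, on a time scale slower than the averaging. Our system has a single time scale. Gradient methods with coarsely quantized directions are studied in [11].

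The proof builds on several known ideas. Gap functions for best-response dynamics and their passivity interpretation come from population games [4, 7]; see [12] for a coupling with multipliers. Ghosh [5] compares a best response with later actions and integrates over pairs of times, as we do in Lemma 1. Energies that jump down when a multiplier hits zero appear in [3]. For linear data and away from the boundary, our counter system is sign descent with momentum on the dual function, whose energy function is known [2, 9]. Maddison et al. [10] obtain exponential rates by a choice of kinetic energy. To our knowledge, neither the characterization of value rules nor the universal exponent has been obtained before.

Section 2 fixes notation, and Section 3 gives a motivating example. The dynamic system and the main theorems are in Section 4, with proofs in Section 5. Section 6 treats the stochastic algorithm, and Section 7 returns to the example.

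## 2 Basic notation

We write $x\cdot y$ for the scalar product, $\|x\|$ for the Euclidean norm, and $\rho(x,V)$ for the distance from $x$ to $V$. For scalars, $a\wedge b=\min\{a,b\}$ and $a^+=\max\{a,0\}$. The symbol $[a]^+_q$ means $a$ if $q>0$ and $a^+$ if $q=0$.

We often use the fact that the derivative of a Lipschitz function vanishes almost everywhere (a.e.) on each of its level sets.

## 3 A motivating example

In Example 2 of [14], each flow $n$ has an end-to-end constraint $\sum_\ell C_\ell(x^{(\ell)})\le d_n$. The sum runs over its route, $x^{(\ell)}$ is the load of link $\ell$, and $C_\ell$ is a convex cost.

In the distributed implementation of [14, Section 7.2.2], a message travels along the route every $\tau$ slots and collects the current tangent terms of the links. These terms contain the traffic of the current slot. A periodic sample of that traffic can be biased, because the schedule reacts to the messages.

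Take one flow and one link, with $b(t)\in\{0,1\}$, $C(z)=z$, $d=1/4$ and $H(x)=\mu(3x-x^2)/2$, where $\mu>0$. The optimal rate is $1/4$, and the tangent term of the link is $b(t)$. Let $\tau=2$, each sample being used until the next arrives:

$$X(t+1)=(1-\beta)X(t)+\beta b(t),\qquad Q(t+1)=\big[Q(t)+b(2\lfloor t/2\rfloor)-\tfrac14\big]^+. \tag{4}$$

The scheduler chooses $b(t)$ to maximize $[H'(X(t))-\beta(Q(t)+\eta(t))]\,b$. The arbitrary perturbation $|\eta(t)|\le\bar\eta$ accounts for bounded message delays.

**Proposition 1.** *Let $\mu\ge4\bar\eta+4$, $0<\beta\le1/(3\mu)$, $X(0)=1/2$ and $\beta Q(0)=\mu$. Then $Q$ is bounded and $|X(t)-1/2|\le\beta$ for all $t$.*

Thus the queue is stable while the flow sends at twice the permitted rate, however small $\beta$ is.

**Proof:** Put $y=(X-1/2)/\beta$ and $s=\mu y+Q-\mu/\beta$. Then
$$y(t+1)=(1-\beta)y(t)+b(t)-\tfrac12 .$$
Also, $b=1$ if $s<-\bar\eta$, and $b=0$ if $s>\bar\eta$.

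We show by induction that $|y|\le1/2$ and $|s|\le\bar\eta+2$ at even times $t$. These bounds hold at $t=0$. They imply $Q(t)>1$, so no truncation occurs in the next two slots, and they imply $\mu\beta|y(t)|\le1/6$.

If $b(t)=1$, then $s(t)\le\bar\eta$ and
$$s(t+1)\ge-\bar\eta-2-\tfrac16+\tfrac\mu2+\tfrac34>\bar\eta,$$
so $b(t+1)=0$. If $b(t)=0$, then $s(t)\ge-\bar\eta$ and
$$s(t+1)\le\bar\eta+2+\tfrac16-\tfrac\mu2-\tfrac14<-\bar\eta,$$
so $b(t+1)=1$.

Hence $y(t+2)=(1-\beta)^2y(t)\mp\beta/2$. This gives $|y(t+2)|\le1/2$ and $\mu|y(t+2)-y(t)|\le1/2$. Therefore $s(t+2)-s(t)$ lies in $[1,2]$ in the first case and in $[-1,0]$ in the second, which completes the induction. At odd times, $|y|\le1$. □

The details of signaling are left open in [14], and this bias can be avoided by accumulating the tangent terms between messages. But the example suggests asking whether the rapidly varying term is needed at all.

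## 4 The dynamic system

### 4.1 Optimization problem

Let $V\subset R^N$ be convex and compact, and let $\tilde V\supset V$ be open and convex. The functions $-H,G_1,\dots,G_J$ are convex and continuously differentiable on $\tilde V$. We assume the non-degeneracy condition of [14]:

$$\text{there is } v^\circ\in V \text{ with } G_j(v^\circ)<0 \text{ for all } j. \tag{5}$$

Let $H^*$ and $V^*$ be the optimal value and optimal set of (1). For $y\in R^J_+$, put
$$L(x,y)=H(x)-y\cdot G(x),\qquad U(y)=\max_{v\in V}L(v,y).$$
Then

$$U(y)\ge H(v^\circ)+\sum_jy_j|G_j(v^\circ)|. \tag{6}$$

By Lagrange duality $\min U=H^*$, and the set $Q^*$ of minimizers is non-empty and compact. We measure the error by

$$\Delta(x,y)=\rho(x,V)+|H(x)-H^*|+\sum_jG_j(x)^++U(y)-H^*. \tag{7}$$

This function is continuous and non-negative, and it vanishes exactly on $V^*\times Q^*$.

### 4.2 Rules and trajectories

A *rule* is a function $f:R\to R$ that is continuous on $R\setminus\{0\}$ and has finite one-sided limits at $0$, with $f(0)$ between them.

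- It is *sign-preserving* if $zf(z)>0$ for all $z\ne0$.
- It is a *jump rule* if it is sign-preserving and $f(0-)<0<f(0+)$.

The *counter* with step $\gamma>0$ is the jump rule equal to $\gamma$ for $z>0$ and to $-\gamma$ for $z\le0$. For a sign-preserving rule, put $\bar f(z)=\{f(z)\}$ if $z\neq0$, and $\bar f(0)=[f(0-),f(0+)]$.

Each index $j$ is either a *value queue* or a *tangent queue*. A value queue has a sign-preserving rule $f_j$ and a cap $c_j\in(0,\infty]$. A tangent queue has $c_j=\infty$. We allow both types because the real queues of a network are described by the tangent dynamics [14, Section 6.6].

Let $Y=\{y\in R_+^J: y_j\le c_j\ \forall j\}$. We assume that

$$q_j^*<c_j\quad\text{for all } q^*\in Q^* \text{ and all } j, \tag{8}$$

which is automatic if all caps are infinite.

A *trajectory* is a pair of absolutely continuous functions $x:[0,\infty)\to\tilde V$ and $q:[0,\infty)\to Y$ satisfying the following conditions a.e., where $g(t)=G(x(t))$.

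(i) The control is greedy:
$$x'=v-x,\qquad v(t)\in\arg\max_{w\in V}\nabla_xL(x(t),q(t))\cdot w. \tag{9}$$

(ii) For a value queue,
$$q_j'\in\bar f_j(\hat g_j),\qquad 
\hat g_j=\begin{cases}0&\text{if } q_j=0,\ g_j<0,\ \text{ or }\ q_j=c_j,\ g_j>0,\\ g_j&\text{otherwise.}\end{cases} \tag{10}$$

(iii) For a tangent queue,
$$q_j'=[g_j+g_j']^+_{q_j}. \tag{11}$$

If all queues are tangent queues, these are the GPD-trajectories of [14]. If all are value queues, existence is shown in Section 6.3.

### 4.3 Attraction and rate of convergence

**Theorem 1.** *Assume (5) and (8). For any combination of tangent queues and sign-preserving value queues, every trajectory satisfies*
$$\rho\big((x(t),q(t)),V^*\times Q^*\big)\to0\quad\text{as } t\to\infty.$$
*The convergence is uniform over trajectories starting in a compact subset of $\tilde V\times Y$.*

This extends Theorem 1(ii) of [14]. For tangent queues alone, [14] also proves that $q(t)$ converges to a single point. We do not claim that here.

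**Theorem 2.**

*(i) Assume (5) and (8), and let all queues be value queues with jump rules. For every $\lambda\in(0,1/2)$ and every compact set of initial states, there is $C$ such that*
$$\Delta(x(t),q(t))\le Ce^{-\lambda t},\qquad t\ge0.$$

*(ii) For every jump rule there are a linear problem and a trajectory for which $|H(x(t))-H^*|$ is not $O(e^{-\lambda t})$ for any $\lambda>1/2$.*

*(iii) Take the tangent rule, or a sign-preserving rule with $f(z)=O(z^\alpha)$ as $z\downarrow0$ for some $\alpha>0$. There are a problem and a trajectory whose constraint violation decays only as a power of $t$.*

*The problems in (ii) and (iii) have $N=J=1$ and satisfy (5) and (8).*

## 5 Proofs of Theorems 1 and 2

The argument in [14] is based on the distance from $q(t)$ to an optimal multiplier, which suits the particular form of (11). We treat the scheduler and the queues separately. Lemma 1 is an inequality for the scheduler that holds however the queues move. Lemma 2 is a matching inequality for each queue. When the two are added, the interaction terms cancel.

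Fix a compact set of initial states. Constants $C$ are uniform over this set and may change from line to line. By (9),
$$x(t)=e^{-t}x(0)+\int_0^te^{r-t}v(r)\,dr.$$
So $x(t)$ stays in a fixed compact convex subset of $\tilde V$ containing $V$, and

$$\rho(x(t),V)\le Ce^{-t}. \tag{12}$$

Consequently $g$ is bounded, and $x$, $g$, $q$ are Lipschitz with uniform constants.

### 5.1 The greedy scheduler

Define the continuous functions
$$\Gamma(t)=\max_{w\in V}\nabla_xL(x(t),q(t))\cdot(w-x(t)),\qquad D(t)=L(x(t),q(t))+\Gamma(t).$$
By concavity of $L(\cdot,q(t))$, we have $D(t)\ge U(q(t))\ge H^*$.

**Lemma 1.** *If $q$ is any Lipschitz path in $R^J_+$ and (9) holds, then for all $t_1<t_2$,*

$$\big[D+\Gamma\big]_{t_1}^{t_2}\le-\int_{t_1}^{t_2}\big(\Gamma+q'\cdot(g+2g')\big)\,dr. \tag{13}$$

**Proof:** The gradients are only continuous, so we avoid differentiating $D$. Put $a=g+g'$. Fix $s$, and let $\ell(r)=L(x(r),q(s))$. By (9), for a.e. $r$,
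$$D(r)=\ell(r)+\ell'(r)-(q(r)-q(s))\cdot a(r).$$

Let $P$ be the affine function tangent to $L(\cdot,q(s))$ at $x(s)$. Then $\ell(r)\le P(x(r))$, with equality at $r=s$. Also $P\le D(s)$ on $V$. Since $v=x+x'$, for $h>0$ we get
$$\int_s^{s+h}(\ell+\ell')\,dr\le\int_s^{s+h}P(x(r))\,dr+P(x(s+h))-P(x(s))=\int_s^{s+h}P(v(r))\,dr\le hD(s).$$
Therefore

$$\int_0^h[D(s+u)-D(s)]\,du\le-\int_0^h(q(s+u)-q(s))\cdot a(s+u)\,du. \tag{14}$$

Integrate (14) over $s\in[t_1,t_2]$ and exchange the order of integration. As $u\downarrow0$, continuity of $D$ gives
$$\int_{t_1}^{t_2}[D(s+u)-D(s)]\,ds=u\big(D(t_2)-D(t_1)+o(1)\big).$$
Bounded convergence gives
$$\int_{t_1+u}^{t_2+u}(q(r)-q(r-u))\cdot a(r)\,dr=u\Big(\int_{t_1}^{t_2}q'\cdot a\,dr+o(1)\Big).$$
Dividing by $h^2/2$ and letting $h\downarrow0$, we obtain

$$D(t_2)-D(t_1)\le-\int_{t_1}^{t_2}q'\cdot(g+g')\,dr. \tag{15}$$

Finally, $D+\Gamma=2D-L(x,q)$, and $\frac{d}{dt}L(x,q)=\Gamma-q'\cdot g$ a.e. Together with (15), this gives (13). □

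### 5.2 The virtual queues

For a value queue, put $\Phi_j(z)=\int_0^zf_j(u)\,du\ge0$ and
$$E_j=2\Phi_j(\hat g_j),\qquad \Psi_j=\hat g_jf_j(\hat g_j).$$
For a tangent queue, put $\hat g_j=\max\{g_j,-q_j\}$ and
$$E_j=\Psi_j=g_j\hat g_j-\tfrac12\hat g_j^2=\tfrac12\hat g_j^2+q_j(\hat g_j-g_j).$$
All these quantities are non-negative.

**Lemma 2.** *For each $j$ and all $t_1<t_2$,*

$$\big[E_j\big]_{t_1}^{t_2}\le\int_{t_1}^{t_2}\big(q_j'(g_j+2g_j')-\Psi_j\big)\,dr. \tag{16}$$

**Proof:** We drop the index $j$.

*Value queue.* By (10), and because $q'=0$ a.e. where $q\in\{0,c\}$, we have $q'g=\Psi$ a.e. It remains to show that $S=\Phi(\hat g)$ satisfies
$$S(t_2)-S(t_1)\le\int_{t_1}^{t_2}q'g'\,dr.$$

Where $g=0$, we have $S=0$, and $g'=0$ a.e. The rest of $[t_1,t_2]$ is a countable union of disjoint intervals, whose endpoints are zeros of $g$ unless they equal $t_1$ or $t_2$. By summation, it suffices to prove the inequality for one such interval, with endpoints $r_1<r_2$.

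Suppose $g<0$ inside it. The case $g>0$ is symmetric, with $c$ in place of $0$. Almost everywhere on the interval, $q'=f(g)<0$ where $q>0$, and $q'=0$ where $q=0$. Thus $q$ is non-increasing.

If $q(r_1)=0$, both sides vanish. Otherwise $S(r_1)=\Phi(g(r_1))$. Let $\sigma$ be the first zero of $q$ in $[r_1,r_2]$, or $r_2$ if there is none. Then
$$\int_{r_1}^{r_2}q'g'\,dr=\Phi(g(\sigma))-\Phi(g(r_1)).$$
The value $S(r_2)$ is either $0$ or $\Phi(g(\sigma))$. Since $\Phi\ge0$, the inequality follows.

*Tangent queue.* Here $E=\frac12g^2-\frac12((q+g)\wedge0)^2$, so a.e.
$$E'=\hat gg'+(\hat g-g)q'.$$
Write $q'=g+g'+\nu$. By (11), $\nu\ge0$, and $\nu>0$ only if $q=q'=0$. Hence $q'\nu=0$ and $\hat g\nu\ge0$. Substituting $g'=q'-g-\nu$ gives
$$q'(g+2g')-E'=2\big(q'-\tfrac12\hat g\big)^2+E+\hat g\nu\ge E.$$
Integration yields (16). □

### 5.3 Proof of Theorem 1

Let $E=\sum_jE_j$ and $\Psi=\sum_j\Psi_j$. Let $E^{\rm tan}$ be the part of $E$ due to tangent queues. Define
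$$W=D-H^*+\Gamma+E.$$
Adding (13) and (16), we get for all $t_1<t_2$

$$W(t_2)-W(t_1)\le-\int_{t_1}^{t_2}(\Gamma+\Psi)\,dr. \tag{17}$$

**Lemma 3.** *The paths $q$ are uniformly bounded, and $\Gamma(t)\ge-Ce^{-t}$. For all $t$ and all $q^*\in Q^*$,*

$$U(q)-H^*+\Gamma^++E\le W+Ce^{-t}, \tag{18}$$

$$W\le2\Gamma+E+E^{\rm tan}+(q^*-q)\cdot\hat g+Ce^{-t}. \tag{19}$$

*Whenever $q_j(t)<c_j$ for all $j$,*

$$\Delta(x,q)\le U(q)-H^*+C\big(\Gamma^++E+\|\hat g\|+e^{-t}\big). \tag{20}$$

**Proof:** In the definition of $\Gamma$, take $w$ to be the point of $V$ nearest to $x$. By (12),
$$\Gamma\ge-C(1+\|q\|)e^{-t}\ge-C(1+t)e^{-t}.$$
So $W$ is bounded above, by (17). Since $U(q)-H^*\le W-\Gamma$, inequality (6) bounds $q$. This gives $\Gamma\ge-Ce^{-t}$, and (18) follows from $D\ge U(q)$.

The definitions of $\hat g$ and $E^{\rm tan}$, together with $0\le q^*_j\le c_j$, give
$$(q^*-q)\cdot g\le(q^*-q)\cdot\hat g+E^{\rm tan},\qquad q\cdot g\ge q\cdot\hat g-E^{\rm tan}.$$
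Also $L(x,q^*)\le H^*+Ce^{-t}$ by (12). Now (19) follows from
$$D=\Gamma+L(x,q^*)+(q^*-q)\cdot g.$$

If no queue is at its cap, then $g_j\le\hat g_j$ for all $j$. In that case
$$-\Gamma+q\cdot\hat g-E^{\rm tan}\le H(x)-H^*\le q^*\cdot\hat g+Ce^{-t}.$$
The left inequality uses $H(x)=D-\Gamma+q\cdot g$ and $D\ge H^*$. The right one uses the bound on $L(x,q^*)$. These estimates and (12) prove (20). □

For a sign-preserving rule, $\Phi_j(z)$ and $zf_j(z)$ are bounded away from zero on compact sets not containing $0$. For a tangent queue, $E_j=\Psi_j\ge\hat g_j^2/2$. Since $\hat g$ is bounded, smallness of either $\Psi$ or $E$ forces, uniformly, smallness of both $\hat g$ and $E$.

By (17) and Lemma 3,
$$\int_0^\infty(\Gamma^++\Psi)\,dr\le C.$$
So each interval $[T,2T]$ contains a time $t_0$ at which $\Gamma^++\Psi\le C/T$. By (19), $W(t_0)\le\epsilon(T)$, where $\epsilon(T)\to0$ and does not depend on the trajectory. By (17),
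$$W(t)\le\epsilon(T)+Ce^{-T}\qquad\text{for all } t\ge2T.$$

Now (18) shows that $U(q)-H^*$, $\Gamma^+$ and $E$ tend to zero uniformly. Hence so do $\hat g$ and $\rho(q,Q^*)$. By (8), no queue is at its cap after a fixed time, and (20) gives $\Delta\to0$ uniformly. The trajectories stay in a compact set, so the theorem follows. □

### 5.4 Proof of Theorem 2(i)

For a jump rule, $zf(z)$ and $\Phi(z)$ are both comparable to $|z|$ on bounded sets, and
$$\frac{\Phi(z)}{zf(z)}\to1\quad\text{as } z\to0.$$
We have just shown that $\hat g\to0$ and $\rho(q,Q^*)\to0$ uniformly. Take $q^*$ in (19) to be the point of $Q^*$ nearest to $q(t)$. Then
$$E+(q^*-q)\cdot\hat g\le(2+o(1))\Psi.$$
Here $E^{\rm tan}=0$, $\Gamma\ge-Ce^{-t}$ and $\lambda<1/2$. So there are $T$ and $C_1$ such that
$$\lambda W\le\Gamma+\Psi+C_1e^{-t},\qquad t\ge T.$$

Put $\tilde W=W+C_2e^{-t}$, where $C_2\ge2C_1$ is also at least the constant in (18). Then $\tilde W\ge0$, and (17) gives
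$$\tilde W(t_2)-\tilde W(t_1)\le-\lambda\int_{t_1}^{t_2}\tilde W\,dr,\qquad T\le t_1<t_2.$$
Thus $\tilde W$ is non-increasing on $[T,\infty)$, and $(1+\lambda h)\tilde W(t+h)\le\tilde W(t)$ there. Iterating and letting $h\downarrow0$, we get $\tilde W(t)\le\tilde W(T)e^{-\lambda(t-T)}$.

Since $\|\hat g\|\le CE$, inequalities (18) and (20) give $\Delta\le C\tilde W$ after a fixed time. Before that time $\Delta$ is bounded. □

*Remark.* Suppose all queues are counters with step $\gamma$ and finite cap $c$, and $x(0)\in V$. Then $\Gamma\ge0$, the terms $Ce^{-t}$ are absent, and (19) gives $W\le(2+c/\gamma)(\Gamma+\Psi)$ at all times. Hence
$$W(t)\le W(0)\exp\Big(-\frac{t}{2+c/\gamma}\Big),\qquad t\ge0.$$

### 5.5 Proof of Theorem 2(ii) and (iii)

In both parts take $V=[-1,1]$, $\tilde V=R$ and $G(x)=x$, and fix $\theta\in(0,c)$.

(ii) Let $H(x)=\theta x$, so that $V^*=\{0\}$ and $Q^*=\{\theta\}$. Put $p=q-\theta$ and $A=|p|+\Phi(x)$. Take a trajectory with $0<A(0)<\theta\wedge(c-\theta)$.

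By (9), $v=-\operatorname{sign}p$ when $p\ne0$. While $0<q<c$, we have $|p|'=-vp'$ and $\Phi(x)'=p'x'$ a.e., so
$$A'=-xf(x).$$
Therefore $q$ never reaches $0$ or $c$. Also $A'\ge-CA$, so $A$ never vanishes.

Let $B=2A+px$. Since $(px)'=xf(x)-|p|-px$, we have
$$B'=-\big(xf(x)+|p|+px\big).$$
By Theorem 1, $(x,p)\to0$. Hence $B/A\to2$ and $B'=-(\frac12+o(1))B$. It follows that $t^{-1}\log A(t)\to-1/2$. But
$$A(t)=\int_t^\infty xf(x)\,dr\le C\int_t^\infty|x|\,dr,$$
so $|x(t)|$ is not $O(e^{-\lambda t})$ for any $\lambda>1/2$.

(iii) Let $x(t)=(t+t_0)^{-n}$. For the tangent rule, take $n=2$ and $a=x+x'$. For a value rule, take $n>1/\alpha$ and $a=f(x)$. If $t_0$ is large, then $a$ is positive and continuous, $\int_0^\infty a<\theta$, and $x+x'\in V$.

Put $q(t)=\theta-\int_t^\infty a$. Define $H$ by $H'(x(t))=q(t)$, with $H'=\theta$ on $(-\infty,0]$ and $H'=q(0)$ on $[x(0),\infty)$. Then $H'$ is continuous, positive and non-increasing, so $V^*=\{0\}$ and $Q^*=\{\theta\}$.

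Along the path, $\nabla_xL=0$, so (9) holds. Also $q'=a$, so $(x,q)$ is a trajectory. Its constraint violation is $(t+t_0)^{-n}$. □

## 6 The resource allocation model

### 6.1 Model and algorithm

We use the model of [14, Section 6.1]. The mode $m(t)$, $t=0,1,\dots$, is an irreducible finite Markov chain with stationary distribution $\pi$, unaffected by the control. In mode $m$, a finite set $K(m)$ of controls is available, and control $k$ generates the vector $b(k)\in\tilde V$. The rate region is
$$V=\sum_m\pi_m\operatorname{conv}\{b(k):k\in K(m)\}.$$

In this section all queues are value queues. For $0<\beta<1$ and $(X(0),\beta Q(0))\in\tilde V\times Y$, the algorithm is

$$k(t)\in\arg\max_{k\in K(m(t))}\big[\nabla_xL(X(t),\beta Q(t))+\xi(t)\big]\cdot b(k), \tag{21}$$

$$X(t+1)=(1-\beta)X(t)+\beta b(k(t)), \tag{22}$$

$$Q_j(t+1)=\big[Q_j(t)+f_j\big(G_j(X(t))+\zeta_j(t)\big)\big]^+\wedge(c_j/\beta). \tag{23}$$

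The errors $\xi$ and $\zeta$ model inexact information. They are arbitrary, subject to

$$\|\xi(t)\|\le\epsilon_\beta\big(1+\|\beta Q(t)\|\big),\qquad\|\zeta(t)\|\le\epsilon_\beta, \tag{24}$$

where the constants $\epsilon_\beta$ tend to $0$ as $\beta\downarrow0$.

### 6.2 Asymptotic optimality

**Theorem 3.** *Let all rules be sign-preserving, and let $(X(0),\beta Q(0))$ lie in a fixed compact set $\mathcal A\subset\tilde V\times Y$.*

*(i) Fix $T,\epsilon>0$. With probability tending to $1$ as $\beta\downarrow0$, there is a trajectory $(x,q)$ starting in $\mathcal A$ such that*
$$\max_{0\le t\le T/\beta}\big\|(X(t),\beta Q(t))-(x(\beta t),q(\beta t))\big\|\le\epsilon.$$

*(ii) Suppose also that (5) and (8) hold and all caps are finite. For every $\epsilon>0$ there is $T_\epsilon$ such that*
$$\lim_{\beta\downarrow0}\ \sup_{t\ge T_\epsilon/\beta}\ \mathbb P\{\Delta(X(t),\beta Q(t))>\epsilon\}=0.$$
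*If all rules are jump rules, one can take $T_\epsilon=(2+o(1))\log(1/\epsilon)$ as $\epsilon\downarrow0$.*

Under (5) and (8), part (i) and Theorem 1 give asymptotic optimality in the sense of [14, Section 6.5], with or without caps. The sign condition cannot be weakened.

**Proposition 2.** *Suppose $zf(z)\le0$ for some $z\ne0$. There is a linear problem satisfying (5) and (8), with $V^*=\{0\}$, and a fixed initial value of $(X,\beta Q)$, such that the error-free algorithm has $X(t)\equiv z$ for every $\beta$.*

**Proof:** Take one mode, $b\in\{z,-z\}$, $G(x)=x$ and $H(x)=\theta x$ with $0<\theta<c$. Let $X(0)=z$.

If $z>0$, then $f(z)\le0$. Start with $Q(0)=0$, and $Q$ remains zero. If $z<0$, then $f(z)\ge0$. Start with $\beta Q(0)\in(\theta,c)$, and $\beta Q$ remains above $\theta$. In both cases the scheduler always chooses $b=z$. □

### 6.3 Proof of Theorem 3

Let $N^\beta_m(r)$ be $\beta$ times the number of slots $t<r/\beta$ with $m(t)=m$.

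**Lemma 4.** *Consider a sequence of realizations with $\beta\to0$, starting in $\mathcal A$. Suppose $N_m^\beta(r)\to\pi_mr$ uniformly on compact sets, for each $m$. Then along a subsequence, $(X(r/\beta),\beta Q(r/\beta))$, interpolated linearly, converges uniformly on compact sets to a trajectory.*

**Proof:** The vector $X$ stays in a fixed compact convex subset of $\tilde V$, and the increments of $Q$ are bounded. So the scaled paths are uniformly Lipschitz, as is the interpolation of $\beta\sum_{t<r/\beta}b(k(t))$. Let $(x,q,z)$ be a subsequential limit of these three paths, and put $v=z'$.

By (22), $x'=v-x$ a.e. Grouping the slots by mode shows that $z(r+h)-z(r)\in hV$. Hence $v\in V$ a.e.

Fix $r$, and put $p=\nabla_xL(x(r),q(r))$. For $\beta t\in[r,r+h]$, the weight vector in (21) is within $\omega(h)+o(1)$ of $p$, where $\omega(h)\to0$ as $h\to0$. Thus
$$p\cdot b(k(t))\ge\max_{k\in K(m(t))}p\cdot b(k)-C\omega(h)-o(1).$$
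Summing over these slots and passing to the limit gives
$$p\cdot(z(r+h)-z(r))\ge h\Big(\max_{w\in V}p\cdot w-C\omega(h)\Big).$$
Dividing by $h$ and letting $h\downarrow0$ proves (9).

Now let $q_j$ be differentiable at $r>0$. If $0<q_j(r)<c_j$, no truncation occurs in (23) near scaled time $r$. The increments there are values of $f_j$ at points close to $g_j(r)$. Hence $q_j'(r)\in\bar f_j(g_j(r))$.

If $q_j(r)=0$, then $q_j'(r)=0$. This rules out $g_j(r)>0$, since the increments near $r$ would then be bounded below by a positive constant. So $\hat g_j(r)=0$, and $q_j'(r)=0\in\bar f_j(0)$. The case $q_j(r)=c_j$ is symmetric. This proves (10). □

The proof also applies with one mode and a compact convex control set $V$. It therefore gives existence of trajectories from every initial state when all queues are value queues.

Fix $T$ and $\epsilon$. There is $\delta>0$ such that the approximation in Theorem 3(i) holds on every realization with $\beta<\delta$ and

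$$\max_m\sup_{r\le1/\delta}|N_m^\beta(r)-\pi_mr|\le\delta. \tag{25}$$

Otherwise, counterexamples with $\delta\to0$ would contradict Lemma 4. By the law of large numbers for finite Markov chains, the probability of (25) tends to $1$, uniformly in the initial mode. This proves (i).

For (ii), finite caps keep $(X,\beta Q)$ in one compact set for all time. Enlarge $\mathcal A$ to this set. By Theorem 1, choose $T_\epsilon$ such that every trajectory starting in $\mathcal A$ has $\Delta\le\epsilon/2$ from time $T_\epsilon$ on.

Given $t\ge T_\epsilon/\beta$, apply the preceding argument from slot $t-\lceil T_\epsilon/\beta\rceil$, with horizon $T_\epsilon+1$. The probability estimate does not depend on $t$, and $\Delta$ is uniformly continuous on compact sets. This proves the limit in (ii).

For jump rules, Theorem 2(i) allows $T_\epsilon=\lambda^{-1}\log(2C_\lambda/\epsilon)$ for every $\lambda\in(0,1/2)$ and all small $\epsilon$. This gives the last assertion. □

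## 7 The example of Section 3: solution

Return to the network with end-to-end constraints, under the assumptions of Sections 4.1 and 6.1. Give each flow a counter $Q_n$, with a finite cap satisfying (8). As in [14], link $\ell$ maintains its average load $X^{(\ell)}$ and the sum $Q^{(\ell)}$ of the latest counter values reported by its flows.

A message for flow $n$ announces $Q_n$ and collects two sums along the route:
$$\sum_\ell Q^{(\ell)}C_\ell'(X^{(\ell)})\qquad\text{and}\qquad\sum_\ell C_\ell(X^{(\ell)}).$$
The destination returns the first sum, which is used for scheduling. It also returns one bit, indicating whether the second sum exceeds $d_n$. In each slot, the counter moves up or down by one according to the latest bit, within its allowed range.

Suppose all information in use is at most $\tau_\beta$ slots old, where $\beta\tau_\beta\to0$. Both $X$ and $\beta Q$ change by $O(\beta)$ per slot, and $C_\ell$ and $C_\ell'$ are uniformly continuous on compact sets. So (24) holds, and Theorem 3(ii) applies.

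For each fixed $\epsilon$, the error is therefore at most $\epsilon$ at any time beyond $(2+o(1))\beta^{-1}\log(1/\epsilon)$, with probability tending to one as $\beta\downarrow0$. Here $o(1)$ refers to $\epsilon\downarrow0$. The instance of Proposition 1 is covered by any finite cap above its multiplier $5\mu/4$.
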